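# Anticipatory Fictitious Play Can Be Slow on an Open Set of Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Anticipatory fictitious play is a variant of fictitious play in which each player responds to a forecast of the opponent's next move. It performs well on randomly sampled games, which suggests that any games on which it is slow might have measure zero. This paper shows that they have positive measure among symmetric zero-sum games. For every $k\ge2$, we construct an open set of such games with $2k+2$ strategies on which the algorithm, started from a designated strategy, has exploitability $\Theta(t^{-1/k})$ under any tiebreaking. We also give games on which it has this rate while ordinary fictitious play converges at rate $\Theta(t^{-1})$.

## 1 Introduction

Fictitious play (FP) (Brown, 1951) solves a two-player zero-sum game by repeatedly computing best responses to the players' average strategies. Robinson (1951) proved that it converges, and Karlin (1959) conjectured the rate $O(t^{-1/2})$. The conjecture is false, but the known counterexamples rest on ties or on exact identities among the payoffs. They give no information about a game whose payoffs are drawn from a density.

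Cloud, Wang and Kerr (2022) introduced anticipatory fictitious play (AFP). They proved that it converges and obtained an $O(t^{-1})$ rate on certain symmetric games. On the basis of experiments with Gaussian matrices, they suggested that it eventually beats FP on nearly every game. Their evidence concerns typical games, so a single bad matrix would say little against it. The relevant question is whether AFP can be slow *in a way that survives every small perturbation of the payoffs*.

We prove that it can. For every $k$, AFP converges at rate exactly $t^{-1/k}$ on an open set of symmetric games, so no single polynomial rate holds even for almost all of them. The construction uses the feature that makes AFP fast in Rock Paper Scissors: it can lower the largest cumulative payoff, which FP never does. We use this ability to erase the state of a subgame so that the subgame can be reused, without any exact tuning.

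### 1.1 Related work

Daskalakis and Pan (2014) showed that adversarial tiebreaking slows FP to $t^{-1/n}$ on the $n\times n$ identity matrix. They also asked whether Karlin's rate holds for FP in random games. Abernethy, Lai and Wibisono (2021) proved Karlin's rate for diagonal matrices under lexicographic tiebreaking.

Wang (2025) found a symmetric $10\times10$ game in which FP has rate $t^{-1/3}$ without ties. Abernethy, Lazarsfeld and Wibisono (2026), whose work is closest to ours, obtained the rate $t^{-1/k}$ with $(k+1)^2-5$ strategies. Both papers repeatedly restart an inner game, and both arrange the restart by solving equations for the payoffs. We take from them the idea of nested restarts, and Wang's device of a strategy that is played once to set the initial scores. Our restarts come from dissipation instead. This is why the result holds on an open set and needs only two new strategies per level.

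Lazarsfeld, Piliouras, Sim and Skoulakis (2025) studied optimistic FP, whose forecast is the opponent's last move, and proved an $O(t^{-1})$ rate for $2\times2$ games with a unique interior equilibrium. We know of no earlier rate slower than Karlin's on an open set of games for FP, optimistic FP or AFP.

## 2 Preliminaries

A *symmetric zero-sum game* is a matrix $A$ with $A^\top=-A$. Its value is zero, and the *exploitability* of a mixed strategy $x$ is $\max Ax$. Open sets and Lebesgue measure refer to the space of skew-symmetric matrices. We write $\|A\|$ for the largest absolute entry and $\asymp$ for equality up to constant factors.

### 2.1 Anticipatory fictitious play

As in Proposition 2 of Cloud et al. (2022), both players start from the same pure strategy and break ties alike. Let $\bar x_t$ be their average strategy and call $z(t)=tA\bar x_t$ the vector of *scores*. One step of AFP is

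$$
j_t\in\arg\max z(t),\qquad i_t\in\arg\max\,[z(t)+Ae_{j_t}],\qquad z(t+1)=z(t)+Ae_{i_t}.\tag{1}
$$

We say that $j_t$ is *anticipated* and $i_t$ is *played*. FP plays $j_t$ itself.

**Theorem 1** (Cloud, Wang and Kerr, 2022). In every $n\times n$ zero-sum game, AFP has exploitability $O(t^{-1/(2n-2)})$.

## 3 Slow convergence on an open set

**Proposition 1.** For every integer $k\ge2$ there is a nonempty open set of symmetric zero-sum games with $2k+2$ strategies on which AFP, started from the first strategy and with any tiebreaking, satisfies

$$\max A\bar x_t=\Theta(t^{-1/k}).$$

The proposition follows from a version in which we may choose the initial scores.

**Lemma 1.** For every $k\ge2$ there is a nonempty open set of pairs $(C,\zeta)$, with $C$ skew-symmetric of order $2k+1$ and $\zeta\in\mathbb R^{2k+1}$, having two properties. First, $Cm=0$ for a strictly positive probability vector $m$. Second, every run of (1) on $C$ from the scores $\zeta$ has $\max z(t)=\Theta(t^{1-1/k})$.

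*Proof.* (Idea) The game is a sequence of nested heat engines. Suppose an inner game has an amplitude, which we call its temperature, that grows like $n^\alpha$ during $n$ steps against certain "hot" strategies. Suppose also that the temperature returns to $O(1)$ against "cold" strategies.

Arrange one hot and two cold strategies in a slow cycle of Rock Paper Scissors with amplitude $F$. The hot phase lasts for a time of order $F$ and raises the temperature to order $F^\alpha$. A weak coupling then delays the end of that phase by a time of order $F^\alpha$, and the delay increases $F$ by the same order. The cold phases reset the inner game. Thus $F$ gains about $F^\alpha$ in time $F$, and so grows like $n^{1/(2-\alpha)}$.

Reversing the sign of the coupling makes $F$ shrink. The outer cycle can therefore be heated and cooled in its turn, giving the exponents $\frac12,\frac23,\frac34,\dots$. Anticipation is needed only in the innermost engine, where it supplies the cooling. Appendix A contains the full proof. ∎

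*Proof of Proposition 1.* Adding a constant to all scores does not affect (1), so we may assume $\zeta>0$ in Lemma 1. Adjoin a starting strategy $0$ with $A_{i0}=\zeta_i$. The resulting matrices form an open set.

After the first step, the strategies of $C$ have scores $\zeta$. Adding the column of any one of them preserves their weighted average $m^\top\zeta>0$ and lowers the score of strategy $0$, which starts at zero. So strategy $0$ is never anticipated or played again, and Lemma 1 applies. ∎

With $n=2k+2$, the exponent in Proposition 1 is $2/(n-2)$. The exponent in Theorem 1 therefore has the correct order $1/n$, even after any null set of symmetric games is discarded. In particular, a skew-symmetric Gaussian matrix of order $2k+2$ has rate $t^{-1/k}$ with positive probability. A tie imposes a nontrivial integer linear relation on the payoffs, so almost every game in our open set has no ties at all.

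## 4 Comparison with fictitious play

Proposition 1 makes no claim about FP on the same games. With three more strategies we can separate the two algorithms, although this separation is not on an open set.

**Proposition 2.** For every $k\ge2$ there is a symmetric zero-sum game with $2k+5$ strategies in which, from the same starting strategy and with any tiebreaking, FP has exploitability $\Theta(t^{-1})$ and AFP has exploitability $\Theta(t^{-1/k})$.

*Proof.* Take $(C,\zeta)$ from Lemma 1, shifted so that $3<\zeta_i<M$ for some $M$. Adjoin strategies $d_0,\dots,d_3$ with the following payoffs, where $i$ ranges over the strategies of $C$.

| | $d_0$ | $d_1$ | $d_2$ | $d_3$ |
|---|---|---|---|---|
| $d_1$ | $3$ | $0$ | $-M$ | $-M$ |
| $d_2$ | $2$ | $M$ | $0$ | $-2$ |
| $d_3$ | $1$ | $M$ | $2$ | $0$ |
| $i$ | $1$ | $1$ | $\zeta_i-1$ | $0$ |

From $d_0$, FP plays $d_1$, then $d_2$, and then $d_3$ forever. Its largest score stays at $M+3$.

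AFP anticipates $d_1$ and plays $d_2$. The four new scores are then at most $3$, and the others equal $\zeta$. Strategies of $C$ never raise the new scores, and $m^\top\zeta>3$. As in the previous proof, AFP remains in $C$. ∎

## 5 Conclusion

AFP can converge at arbitrarily slow polynomial rates on open sets of symmetric games, and it can be polynomially slower than FP. Our open sets are very small, and the start is prescribed, so the results are consistent with good performance on most sampled matrices. We have not treated perturbations that break the symmetry of the game, and we leave open whether FP itself can be slower than Karlin's rate on an open set.

# Appendix

## A Proof of Lemma 1

We define an engine in Section A.2, build the first one in Section A.3, and show in Section A.4 how one engine drives another. All constants may depend on the number of strategies.

### A.1 Weighted play

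**Definition 1.** Let $B$ be a skew-symmetric matrix indexed by $S$. A *$B$-process* consists of plays $i_t\in S$, weights $w_t>0$ with $\sum_t w_t=\infty$, and scores satisfying $z(t+1)=z(t)+w_tBe_{i_t}$. Its *data* are $(B,z(0))$. Its *height* is $H=\max z$, and the *slack* of $i$ is $H-z_i$. The *duration* of a set of steps is its total weight.

The first lemma is a form of the Schur complement.

**Lemma 2.** Let $S=I\sqcup R$ with $B_{II}$ invertible. Suppose that for each $i\in R$ there is a probability vector $m_i$ with support $I\cup\{i\}$ such that $Bm_i$ vanishes on $I$. Put

$$z'_i=m_i^\top z,\qquad B'_{ij}=m_i^\top Bm_j.$$

Then plays in $I$ leave $z'$ unchanged, and a play of $j\in R$ with weight $w$ adds $(w/m_j(j))B'e_j$ to $z'$. The hypotheses are open in $B$, and $m_i$ depends continuously on $B$.

*Proof.* We have $m_i^\top Be_v=0$ for $v\in I$, and hence $m_i^\top Bm_j=m_j(j)\,m_i^\top Be_j$. The last assertion follows from $m_i|_I=-m_i(i)B_{II}^{-1}B_{Ii}$. ∎

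We call the resulting $B'$-process on $R$ the *reduction*.

**Lemma 3.** Suppose $|B_{ij}-(h_i-h_j)|\le d/4$, where the numbers $h_i$ are at least $d>0$ apart. On an interval in which every played strategy has slack at most $\theta$ and $w_t\|B\|\le\theta$, the height has total variation $O(\theta)$.

*Proof.* If playing $i$ changes $H$, then some $j\ne i$ has $|z_j-z_i|\le\theta$ and $|\Delta H|\le w_t|B_{ji}|$. Indeed, take a maximizer after the step if $H$ rises, and before it if $H$ falls.

Whatever is played, $z_j-z_i$ moves in a fixed direction, at rate at least $|h_j-h_i|/2\ge|B_{ji}|/3$, and by at most $2\theta$ per step. So each pair contributes at most $12\theta$ in total. ∎

### A.2 Engines

Give each $i\in S$ a label $\chi_i\in\{0,-1,1\}$. Call $i$ *cold* if $\chi_i=0$ and *hot* otherwise. For an interval $[s,t]$, let $n$ be the duration of steps $s,\dots,t-1$, and let $W$ be the oscillation of $H$ on $[s,t]$.

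**Definition 2.** Let $0\le\gamma<1$ and $\alpha=1/(2-\gamma)$. An *engine of exponent $\alpha$* assigns to each sufficiently small $\kappa>0$ a collection of processes on $S$ with $\|B\|<\kappa^{3/2}$ and $w_t=O(1)$. Each process has a *temperature* $E(t)\ge1$, with $E(0)=O(1)$. The following properties hold, with all constants independent of $\kappa$ and of the process.

**(E1)** The played strategy maximizes $z_i+P_i$, where, for time-dependent $p_i$ and $q$,

$$P_i=p_i+\kappa\chi_iq+O(\kappa^{5/4}E),\qquad p_i=O(E^\gamma),\qquad 0\le q=O(E).$$

**(E2)** Let $p=\min_{\text{hot}}p_i-\max_{\text{cold}}p_i$. There are positive constants $\varphi\le1,\mu,c,E_0$ such that the following holds with $\delta=\varphi\mu/10$. On an interval where $E\ge E_0$, we have $p\ge-\delta E^\gamma$ throughout, and each of

$$p\ge\mu E^\gamma,\qquad q\ge cE$$

holds for a duration at least $\varphi n-O(\max E)$. The conditions on $p$ are omitted if no strategy is cold.

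**(E3)** On every interval, $|E(t)-E(s)|=O\big(W+n^\alpha+\min\{E(s),E(t)\}^\gamma\big)$.

**(E4)** If steps $s,\dots,t-1$ all play hot strategies, then $n^\alpha=O(E(t)+W)$.

**(E5)** There is a constant $C_0$ such that, if these steps all play the same cold strategy $j$ and $n^\alpha\ge C_0E(s)$, then

$$E(t)=O(1),\qquad z_{i_t}(t)\ge z_j(t)-\delta E_0^\gamma.$$

By (E1), a played strategy has slack $O(\kappa E+E^\gamma)$. We will check the last three properties by dividing time into rounds.

**Lemma 4.** Consider processes as in Definition 2 for which (E1) holds and $E=G-H+O(1)$ for some sequence $G$. Suppose they split into finite rounds, and let $E_*$ be the largest temperature in a round. Suppose the following hold for some constant $E_1$.

1. In each round, including the first step of the next, $E\asymp E_*$ and $G$ oscillates by $O(E_*^\gamma)$. The duration is $O(E_*)$, and is $\asymp E_*$ if $E_*\ge E_1$ and the round is not the first.
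2. Any succession of rounds after the first, with only hot plays, raises $G$ by at least $\Omega(\sum E_*^\gamma)-O(1)$.
3. Any succession of rounds after the first, with $E_*\ge E_1$ and only one cold strategy played, lowers $G$ by at least $\Omega(\sum E_*^\gamma)-O(1)$.

Then (E3), (E4) and the first conclusion of (E5) hold.

*Proof.* Put $N=\max\{E_1,n^\alpha\}$. Apart from the first round, the complete rounds in $[s,t]$ with $E_*\ge N$ change $G$ by a total of

$$O\Big(\sum E_*^\gamma\Big)=O(nN^{\gamma-1})=O(N).$$

Apply this to the initial and final stretches of $[s,t]$ that lie in rounds with $E_*\ge N$. Either they cover the interval, or $E=O(N)$ at their inner ends. In both cases

$$|E(t)-E(s)|=O\big(W+N+E(s)^\gamma+E(t)^\gamma\big).$$

Since $\gamma<1$, this implies (E3).

On a hot interval let $\bar E=\max E$. Conditions 1 and 2 give

$$E(t)+W\ge\Omega(n\bar E^{\gamma-1})-O(\bar E^\gamma).$$

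If $E(t)+W\le n^\alpha$, then $\bar E=O(n^\alpha)$ by (E3). The right side is then $\Omega(n^\alpha)$ unless $n=O(1)$. This proves (E4).

If only the cold strategy $j$ is played, then $z_j$ is constant and $H-z_j=O(\kappa E+E^\gamma)$. So $G-z_j\asymp E$ whenever $E$ is large. By condition 3, this quantity halves from a large value $x$ within duration $O(x^{2-\gamma})$. It therefore reaches $O(1)$ within duration $O(E(s)^{1/\alpha})$, and conditions 1 and 3 keep it bounded afterwards. ∎

### A.3 The first engine

**Lemma 5.** Let $S=\{1,\dots,|S|\}$ be labelled. For small $\kappa$ and any data $(B,\zeta)$ with $\|B\|<\kappa^{3/2}$, there are data on $S\cup\{f,g_0,g_1,r\}$ that reduce to $(B,\zeta)$, after fixed constants are added to the reduced scores. The reductions of all AFP runs from sufficiently nearby data form an engine of exponent $1/2$.

*Proof.* **The matrix.** Put $\varepsilon=\kappa^2$, $K=1000$, and $L_\sigma=1+\sigma/2$ for $\sigma\in\{0,1\}$. Call the strategies in $D=S\cup\{r\}$ *ordinary*. Set $\ell_r=0$ and $\rho_r=-1$. For $i\in S$, set

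$$\ell_i=\begin{cases}1&i\text{ hot},\\-K&i\text{ cold},\end{cases}\qquad \rho_i=3+\kappa\chi_i+\kappa^{5/4}i.$$

For $i\in D$ let $\beta_i=1+2\varepsilon\ell_i$, and define

$$
A_{g_\sigma f}=\frac{L_\sigma}{\varepsilon^2},\qquad A_{fi}=\varepsilon\beta_i,\qquad A_{ig_\sigma}=L_\sigma\Big(\frac{\beta_i}{\varepsilon}+\frac{\kappa\rho_i(1-2\sigma)}4\Big),\qquad A_{g_0g_1}=A_{ri}=0.
$$

The block on $I=\{f,g_0,g_1,r\}$ has Pfaffian $\pm3\kappa/(4\varepsilon^2)$, so it is invertible. Substitution shows that the vectors of Lemma 2 are

$$
m_i=\frac1{\omega_i}\Big[e_i+\rho_ie_r+(\beta_i+\rho_i)\Big(\varepsilon e_f+\frac{\varepsilon^3}{2L_0}e_{g_0}+\frac{\varepsilon^3}{2L_1}e_{g_1}\Big)\Big],
$$

with normalizing constants $\omega_i=(1+\rho_i)(1+\varepsilon)+O(\varepsilon^2)$. It also gives $m_i^\top Am_j=A_{ij}/(\omega_i\omega_j)$.

Set $A_{ij}=\kappa\varepsilon^3\omega_i\omega_jB_{ij}$ for $i,j\in S$. The shifted scores $z'_i=m_i^\top z+2\ell_i/\omega_i$ then follow a $B$-process in which a play of $j$ has weight $\kappa\varepsilon^3\omega_j$. In this proof $H=\max z'$.

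**One cycle.** Write

$$u=\max_{i\in D}z_i,\qquad s_v=u-z_v,\qquad \Phi_\sigma=\varepsilon s_f+\varepsilon^3s_{g_\sigma}/L_\sigma,\qquad Y=\Phi_0-\Phi_1.$$

A *reset of type $\sigma$* is a state in which

$$|s_f-L_\sigma\varepsilon^{-2}|<0.6/\varepsilon,\qquad s_{g_0},s_{g_1}>-0.6/\varepsilon,\qquad s_{g_\sigma}<2\varepsilon^{-2}.$$

At a reset, the anticipated strategy is ordinary or is some $g_\tau$. Anticipating $g_\tau$ adds $L_\tau/\varepsilon+O(1)$ to every ordinary score. So in either case an ordinary strategy is played, and both $g$'s are then below $u$.

Ordinary strategies are now anticipated and played until $s_f\le\varepsilon(1+O(\varepsilon))$ and $f$ takes over. Each play lowers $s_f$ by $\varepsilon(1+O(\varepsilon))$, changes $\Phi_\sigma$ by $O(\varepsilon^3)$, and changes $Y$ by $O(\kappa\varepsilon^3)$. This *ordinary run* therefore has $L_\sigma\varepsilon^{-3}(1+O(\varepsilon))$ steps, and throughout it

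$$\Phi_\sigma=L_\sigma/\varepsilon+O(1),\qquad \Phi_{1-\sigma}\ge\Phi_\sigma-O(\kappa).\tag{2}$$

After one play of $f$ we have $s_f\le O(\varepsilon^2)$, so $f$ is played again whether it or an ordinary strategy is anticipated. While $f$ is anticipated, no ordinary strategy can be played. A strategy $g_\tau$ can be played only when it is within $L_\tau\varepsilon^{-2}$ of $f$, and some $g_\tau$ must be played before either $g$ overtakes $f$.

By (2), this happens after $L_\sigma\varepsilon^{-2}(1+O(\varepsilon))$ plays of $f$, which lower $u$ by $L_\sigma/\varepsilon+O(1)$. Playing $g_\tau$ raises $u$ by $L_\tau/\varepsilon+O(1)$ and lowers $z_f$ by $L_\tau\varepsilon^{-2}$. Since $|L_\tau-L_\sigma|\le1/2$, the result is a reset of type $\tau$. We call this passage a *cycle of type $\sigma$*.

One tie needs comment. If some $g_\tau$ draws level with $f$ and is anticipated, one extra ordinary play may occur. It puts $f$ strictly on top, a $g$ is played next, and the estimates are unchanged. At this extra play we give $X_i$, $Y$ and $G$ (defined below) their values from the end of the ordinary run.

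**Motion in the plane.** During an ordinary run of type $\sigma$, put

$$X_i=z_i-z_r-\ell_i\sigma\quad(i\in D),\qquad X=\max_{i\in S}X_i.$$

The plays of $f$ change $z_i-z_r$ by $-2\ell_iL_\sigma+O(\varepsilon)$. The play of $g_\tau$ changes it by $L_\tau[2\ell_i+\kappa(\rho_i+1)(1-2\tau)/4]$. Together with the entries of $A$, this gives three facts.

- **(a)** For $i\in S$, $X_i$ is constant up to $O(\kappa^2)$ within a cycle. It changes by $\kappa L_\tau(1-2\tau)+O(\kappa^2)$ on entering a cycle of type $\tau$.
- **(b)** An ordinary play of $i$ adds $\kappa\varepsilon^3\rho_i/2$ to $Y$, up to a total error $O(\varepsilon^2)$ per cycle. A reset of type $1$ has $Y\ge-O(\varepsilon)$, and a reset of type $0$ has $Y\le O(\varepsilon)$.
- **(c)** An ordinary play maximizes $X_i+\ell_i\tilde\sigma+O(\kappa)$ over $D$, for some $\tilde\sigma\in[0,4]$. We have $\tilde\sigma=\sigma$ unless a $g$ is anticipated. Plays of the latter kind are *exceptional*, and there are at most two per cycle.

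Count $\kappa\varepsilon^3$ units of *planar time* per ordinary play. Up to errors $O(\kappa)$ in rates and positions,

$$
\dot X=1-2\sigma,\qquad \dot Y=\begin{cases}3/2&S\text{ is played},\\-1/2&r\text{ is played},\end{cases}\qquad \sigma=\mathbf 1\{Y>0\}.\tag{3}
$$

Exceptional plays aside, $S$ is played when $X>K+1$ and $r$ is played when $X<-2$. Outside this strip, (3) conserves

$$\psi=\max\{3X/4,-X/4\}+|Y|/2.$$

A *round* is a maximal succession of cycles of type $0$ followed by a maximal succession of type $1$. By (3), rounds are finite. When $\psi$ is large, a round is one circuit of the origin, and $\psi$ changes in it by $O(1+\kappa\psi)$. Its plays in $S$ occur while $X$ rises from $O(1)$ to about $4\psi/3$ with $\sigma=0$, and then falls back with $\sigma=1$. In any round, the duration of the plays in $S$ is $O(1+\max\psi)$.

**The temperature.** Substituting (2) in the formula for $m_i$ gives

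$$z'_i=u-\frac{s_r+(\Phi_0+\Phi_1)/2}{1+\varepsilon}+\frac{X_i}{\omega_i}+O(\varepsilon(1+\psi)).\tag{4}$$

Put $G=u-\Phi_\sigma/(1+\varepsilon)$. By (2) and (4), $G-H=\psi+O(1+\kappa\psi)$. Define $E$ as $G-H$ plus a constant large enough that $E\ge1$ and $E\asymp1+\psi$.

To follow $G$ accurately, consider a succession of cycles of one type $\sigma$. Omit $g_{1-\sigma}$ and apply Lemma 2 to $\{f,g_\sigma\}$. The mixture for $i\in D$ is

$$\big[e_i+(\varepsilon\beta_i+O(\kappa\varepsilon^2))e_f+(\varepsilon^3\beta_i/L_\sigma)e_{g_\sigma}\big]/\omega_{i\sigma}.$$

By (2), its score $Z_{i\sigma}$ satisfies

$$Z_{i\sigma}+2\ell_iL_\sigma=G-s_i/\omega_{i\sigma}+O(\kappa)\tag{5}$$

during ordinary runs. The reduced matrix has entries

$$\kappa\varepsilon^3\big[(1-2\sigma)(\rho_i-\rho_j)/4+O(\kappa^{3/2})\big],$$

and the $\rho_i$ are at least $\kappa^{5/4}$ apart. So the argument of Lemma 3 applies to the left sides of (5), whose height is $G+O(\kappa)$.

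Nonexceptional plays have slack $O(\kappa)$ and contribute $O(\kappa)$ to the variation of the height. Exceptional plays have slack $O(1)$, so they count for a pair only while its scores are within $O(1)$. They carry a fraction $O(\varepsilon^3)$ of the weight of each cycle, and so contribute $O(\varepsilon^3)$. Hence $G$ oscillates by $O(\kappa)$ while the type is constant, however long that lasts.

When the type changes from $\sigma$ to $\tau$, we have $Y=O(\kappa)$. Then (5) for $i=r$ holds on both sides of the change, and $Z_{r\sigma}$ moves by $O(\kappa)$. So $G$ changes as $s_r$ does:

$$\Delta G=\max_{i\in D}(X_i+\ell_i\tau)-\max_{i\in D}(X_i+\ell_i\sigma)+O(\kappa).\tag{6}$$

This is $O(1)$, which completes the check of condition 1 of Lemma 4 with $\gamma=0$.

**Properties (E1) and (E2).** At a play in $S$, let $U_i$ be the quantities in (c), normalized by $U_r=0$, and let $U\ge0$ be their maximum. The played strategy also maximizes $(U_i-U)/\omega_i$. Since $1/\omega_i=1/4-\kappa\chi_i/16+O(\kappa^{5/4})$, equation (4) gives (E1) with

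$$p_i=\ell_i\tilde\sigma/4+O(\kappa),\qquad q=U/16.$$

Thus $p\ge-O(\kappa)$ always, and $p\ge250$ at nonexceptional plays with $\sigma=1$. The description of large rounds gives (E2) with $\varphi=1/4$ and $\mu=250$. In particular $\delta>2$.

**Properties (E3)–(E5).** By (b), the cycle before a change $0\to1$ contains a nonexceptional play in $S$. If that play is hot, (6) is at least $1-O(\kappa)$. Likewise, the cycle before a change $1\to0$ contains a nonexceptional play of $r$, so (6) is at least $-O(\kappa)$. This proves condition 2 of Lemma 4.

In a large round in which only the cold strategy $j$ is played from $S$, the two jumps are $-K+O(\kappa)$ and $O(\kappa)$. This proves condition 3, so Lemma 4 applies.

It remains to prove the second conclusion of (E5). We may assume that $E$ has already become bounded. The pair $(X_j,Y)$ follows (3), with $j$ played when $X_j>K\sigma$. As $\kappa\to0$, its paths on bounded intervals have Lipschitz subsequential limits. The velocity of a limit lies almost everywhere in the convex hull of the adjacent velocities in (3), so it is a solution in the sense of Filippov (1988).

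Along such a limit, compute $\psi$ with $X_j$ in place of $X$. In the strip $\{Y>0,\ 0<X_j<K\}$ we have $\dot\psi=-1$. On the segment $\{Y=0,\ 0<X_j\le K\}$, the equation $\dot Y=0$ forces $r$ to be played three quarters of the time. Here $r$ is played only with $\sigma=1$, so $\dot X_j\le-1/2$. Elsewhere $\dot\psi=0$ almost everywhere.

Each circuit therefore lowers $\psi$ by $K$ until the path meets the segment. The segment attracts from both sides and carries the path to the origin, where it stays. By compactness, there is a constant $\tau_0$ such that, for small $\kappa$, the actual path has $\psi\le1/4$ at planar times in $[\tau_0,2\tau_0]$. Restarting this argument shows that $|X_j|\le1$ from then on.

By (c), the next strategy $i$ played from $S$ has $X_i\ge-4-O(\kappa)$ if it is hot, and $X_i\ge X_j-O(\kappa)$ if it is cold. So (4) gives $z'_j-z'_i\le2<\delta$.

**Initial scores and perturbations.** Set $z_r=z_{g_0}=z_{g_1}=u$ and $z_f=u-\varepsilon^{-2}$. Solve $z'_i=\zeta_i$ for $z_i$. Each $z_i-u$ is then a decreasing affine function of $u$, so we can choose $u$ with $\max_{i\in S}z_i=u$. This is a reset of type $0$ with $X=Y=0$, and hence $E(0)=O(1)$.

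Now perturb these data by an amount sufficiently small in terms of $\kappa$. Cycles have $O(\varepsilon^{-3})$ steps, so the estimates for one cycle persist. Over longer intervals we used Lemma 2, which is exact for the perturbed mixtures, and Lemma 3, whose hypothesis holds with room to spare. In (4) and (5), use the perturbed normalizing constants. The other changes in the coefficients multiply quantities of size $O(\varepsilon^{-4}(1+\psi))$ in (4) and $O(\varepsilon^{-4})$ in (5), so the stated errors absorb them. ∎

### A.4 The inductive step

**Lemma 6.** Take an engine of exponent $\alpha$ on $\{a,b\}\cup R$, where $a,b$ are cold and $R=\{1,\dots,|R|\}$ is hot. Give $R$ new labels with $\chi'_i=0$ exactly when $\chi_i=-1$. Then $\kappa$ can be fixed so that the following holds.

For small $\nu$ and any data $(B',\zeta')$ on $R$ with $\|B'\|<\nu^{3/2}$, there are data $(B,\zeta)$ with $\|B\|<\kappa^{3/2}$ that reduce to them. The reductions of the engine's processes with sufficiently nearby data form an engine of exponent $1/(2-\alpha)$, with parameter $\nu$.

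*Proof.* We choose a constant $\Lambda\ge1$, then $\kappa$, then $\nu$. Constants may depend on $\Lambda$ unless stated otherwise. The notation $o(\cdot)$ refers to $\kappa\to0$, with $\nu$ sufficiently small in terms of $\kappa$.

**The matrix.** Put $v=\kappa^{3/2}/2$ and $\eta=v/\Lambda$. For $i,j\in R$, set

$$\lambda_i=\Lambda(1+\nu\chi'_i),\qquad \hat\lambda_i=\lambda_i(1+\nu^{5/4}i),\qquad \omega_i=1+\lambda_i+\hat\lambda_i,$$

$$B_{ba}=\eta,\qquad B_{ib}=\eta\lambda_i,\qquad B_{ai}=\eta\hat\lambda_i,\qquad B_{ij}=\omega_i\omega_jB'_{ij}+\eta(\hat\lambda_i\lambda_j-\lambda_i\hat\lambda_j).$$

Lemma 2 applies with $m_i=(e_i+\lambda_ie_a+\hat\lambda_ie_b)/\omega_i$, and the reduced matrix is $B'$. Moreover $B_{ij}=\eta\Lambda^2\nu^{5/4}(i-j)+O(\nu^{3/2})$, so Lemma 3 applies within $R$. We use the prescribed values of $\eta,\lambda_i,\hat\lambda_i$ only up to relative errors $O(\nu^{3/2})$, so the proof covers all nearby matrices.

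Write $z_R=\max_{i\in R}z_i$. Up to $O(\nu)$, the score differences move at the following rates.

| Played | $z_R-z_b$ | $z_a-z_R$ | $z_b-z_a$ |
|---|---|---|---|
| $R$ | $v$ | $v$ | $-2v$ |
| $a$ | $-v-\eta$ | $v$ | $\eta$ |
| $b$ | $v$ | $-v-\eta$ | $\eta$ |

Let $H'=\max z'$ and $F=H-H'$. The new temperature will be $F$. Using its value at the start of a round, put

$$T=(F/v)^\alpha,\qquad \theta=\kappa T+T^\gamma.$$

Let $F_0$ be the value of $F$ at which $T^{1-\gamma}=\kappa^{-7/8}$. Uniformly for $F\ge F_0$,

$$T\to\infty,\qquad \theta=o(T),\qquad \theta/F\le2\kappa^{3/8}+2\kappa^{1/4}.\tag{7}$$

Call a state *ready* if $F\ge F_0$ and $E$, $H-z_b$ and $H-z_R$ are $O(1)$. At a ready state the slack of $a$ is $V=(2+1/\Lambda+o(1))F$.

For the initial scores, put $z_b=h$ and $z_a=h-V$, and solve $z'=\zeta'$ for the others. Choose $h$ so that $z_R=h$, and $V$ so that $2F_0<F<3F_0$. All nearby initial states are ready.

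**One round.** Start from a ready state, and suppose for now that $E\le MT$ for a constant $M$. Played strategies then have slack $O(\theta)=o(F)$. By the table, play passes from $b$ to $R$, then to $a$, and back to $b$. The round ends just before $R$ is played again.

Two groups can alternate only during a *handover*, when their scores are within $O(\theta)$. The difference of their scores increases whichever is played, so a handover has duration $O(\theta/\eta)=o(T^{1/\alpha})$. Between handovers are stages in which only $R$, only $a$ and only $b$ are played. Up to factors $1+o(1)$, their durations are $V/v$, $V/\eta$ and $V/\eta$.

In a handover let $x$ be the incoming score minus the outgoing score. Each step traverses an interval of values of $x$, and

$$
\begin{aligned}
\Delta H={}&\ \text{length of }\{x>0\}\text{ traversed by outgoing plays}\\
&-\text{length of }\{x<0\}\text{ traversed by incoming plays}+o(\theta).
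\end{aligned}\tag{8}
$$

This holds because playing $a$ or $b$ leaves its own score fixed, while playing in $R$ moves $z_R$ at rate $O(\nu)$. The height is constant in the $a$ and $b$ stages, and varies by $O(\theta)$ in the $R$ stage by Lemma 3. Thus $W=O(\theta)=o(T)$.

Up to the first step at which $E$ might exceed $MT$, property (E3) now gives $E\le C(\Lambda)T+o(T)$, where $C(\Lambda)$ does not depend on $M$. Taking $M>C(\Lambda)$ justifies our supposition.

At the end of the handover from $R$ to $a$, the elapsed duration is at most $4T^{1/\alpha}$. So $E\le C_1T$, with $C_1$ independent of $\Lambda$. The $a$ stage lasts at least $\Lambda T^{1/\alpha}$. Fix $\Lambda$ with $\Lambda^\alpha\ge C_0C_1$, so that (E5) applies when $b$ is next played.

By (E3), $E=o(T)$ in the rest of that handover. Hence (E5) applies again when $R$ is next played. Also $H'$ changes by $o(F)$ in a round, so $F$ changes by $o(F)$. The round therefore ends in a ready state provided that $F\ge F_0$, which we check below.

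**The change in height.** Exclude the first round. In the estimates that follow, we may compute $z_R$ and $H$ using any fixed subset of $R$ that contains all strategies played from $R$ in the rounds concerned. This changes $H$ by only $O(1)$ at the two ends of a succession of rounds.

By (E5), the first incoming play in a handover from $a$ to $b$, or from $b$ to $R$, has $x\ge-\delta E_0^\gamma$. The temperature is $O(1)$ at that play and $o(T)$ in the rest of the handover. By (8) and (E1), these two handovers contribute a total between

$$-2\delta E_0^\gamma-o(\theta)\quad\text{and}\quad o(\kappa T)+O(T^\gamma).\tag{9}$$

Call a round *large* if $T^\gamma\le\kappa^{5/4}T$. In a round that is not large, the duration is bounded in terms of $\kappa$. So the contribution of the $R$ stage and the change in $H'$ both tend to zero with $\nu$. In a large round whose strategies from $R$ share one label $\chi$, (E1) and Lemma 3 bound that contribution by $O(\kappa^{5/4}T)$. In both cases it is $o(\theta)$.

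By (E4), $E\asymp T$ in the second half of the $R$ stage. By (E3), the following handover has $E=(1+o(1))\hat E$ throughout, for some $\hat E\asymp T$. In this handover $x=z_a-z_R$. A strategy of $R$ is played if $x<\min_RP_i-P_a$, and $a$ is played if $x>\max_RP_i-P_a$.

Since $x$ moves at rate about $v$, each of the two displayed inequalities in (E2) holds on a fraction $\varphi$ of any interval of values of $x$ in the handover, up to an error $O(vT)+o(\theta)=o(\theta)$ in length. We combine this with (8) and (9) in three cases.

*Case 1: $F\le4F_0$.* Here $\kappa T=o(T^\gamma)$, so $P_i-P_a\ge p-o(\theta)$. The first term of (8) is at least $10\delta\hat E^\gamma-o(\theta)$, and the second is at most $\delta\hat E^\gamma+o(\theta)$. The round raises $H$, and hence $F$, by at least $7\delta\hat E^\gamma-o(\theta)>0$. Every round changes $F$ by $o(F)$, so $F\ge F_0$ at the start of all rounds.

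*Case 2: all strategies played from $R$ have $\chi_i=1$.* Now $P_i-P_a\ge p+\kappa q-o(\theta)$. The second term of (8) is at most $\delta\hat E^\gamma+o(\theta)$. Up to $o(\theta)$, the first is at least

$$\varphi\max\{\mu\hat E^\gamma,\ c\kappa\hat E-\delta\hat E^\gamma\}\ \ge\ \tfrac92\delta\hat E^\gamma+\tfrac12\varphi c\kappa\hat E.$$

Together with (9), this shows that the round raises $H$ by $\Omega(\theta)$.

*Case 3: the round is large, and only one $j$ with $\chi_j=-1$ is played from $R$.* Now $P_j-P_a=-\kappa q+o(\kappa T)$. The first term of (8) is $o(\kappa T)$, and the second is at least $\varphi c\kappa\hat E-o(\kappa T)$. The round lowers $H$ by $\Omega(\theta)$.

**The reduced process.** At a play in $R$, let $U=z_{i_t}+P_{i_t}$. The played strategy maximizes

$$\frac{z_i+P_i-U}{\omega_i}=z'_i-U+\frac{P_i+\lambda_i(U-z_a)+\hat\lambda_i(U-z_b)}{\omega_i}.$$

By the table, $Q=2U-z_a-z_b=(1+o(1))V$ at these steps. Both $\lambda_i/\omega_i$ and $\hat\lambda_i/\omega_i$ equal

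$$\frac{\Lambda}{1+2\Lambda}+\frac{\nu\chi'_i\Lambda}{(1+2\Lambda)^2}+O(\nu^{5/4}).$$

Dropping terms common to all $i$ gives the form required by (E1), with

$$p'_i=P_i/\omega_i=O(\theta),\qquad q'=\Lambda Q/(1+2\Lambda)^2\asymp F.$$

The new hot and cold strategies have old labels $1$ and $-1$. So in large rounds

$$(1+2\Lambda)p'=2\kappa q+o(\kappa T).$$

Hence $p'\ge-o(\kappa T)$ throughout such a round. Applying (E2) to the second half of the $R$ stage shows that $p'=\Omega(\kappa T)$ for at least a fraction $\varphi/3$ of the round's reduced duration. Since $T=(1+o(1))(F/v)^\alpha$ during the round, we can now fix $\kappa$ small enough that (E2) holds for the reduced process, with $\gamma'=\alpha$.

The constants of the new engine may depend on this fixed $\kappa$. In those terms $\theta\asymp F^\alpha$, each round has reduced duration $\asymp F$, and $F(0)=O(1)$. So (E1) holds, and Lemma 4 applies with $H$, $H'$ and $F$ in the roles of $G$, $H$ and $E$. Its conditions 2 and 3 are Cases 2 and 3.

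Finally, when $F=O(1)$, (E1) bounds the slack of the played strategy by a constant. Since $\gamma'>0$, enlarging the new $E_0$ gives the second conclusion of (E5). ∎

### A.5 Completion of the proof

For $2\le l\le k$, let

$$S_l=\{a_j,b_j:l<j\le k\}\cup\{*\}.$$

In $S_l$, give $a_{l+1},b_{l+1}$ the label $0$, give $a_{l+2},b_{l+2}$ the label $-1$, and give all other strategies the label $1$. Lemma 5 gives an engine of exponent $1/2$ on $S_2$. Repeated use of Lemma 6 gives an engine of exponent $1-1/l$ on each $S_l$, fixing the small parameters in order.

Take zero data on $S_k=\{*\}$ and lift them back through the lemmas. This produces data $(C,\zeta)$ on $2k+1$ strategies. All the reductions are continuous, so the conclusions of the lemmas hold for every AFP run from a neighborhood of $(C,\zeta)$. From now on, constants may depend on all parameters.

Let $H_l$ and $E_l$ be the height and temperature on $S_l$. The height $H_k$ is constant and $*$ is hot. So (E3) and (E4) give

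$$E_k\asymp N^{1-1/k}$$

after $N$ plays of $*$.

Between plays in $S_l$, let $E_l$ keep its latest value. The proof of Lemma 5 gives $\max z-H_2=\Theta(E_2)+O(1)$. The proof of Lemma 6 gives $H_l-H_{l+1}\asymp E_{l+1}$ and $E_l=O(E_{l+1}^{1-1/l})$. Summing over the levels,

$$\max z=\Theta(N^{1-1/k}).$$

Composing the mixtures of Lemma 2 gives a strictly positive probability vector $m$ with $Cm=0$. It spans the kernel of $C$, because every eliminated block is invertible. Since $m^\top z$ is constant, $\|z\|_\infty=O(1+|\max z|)=o(t)$. Every limit of the play frequencies therefore lies in the kernel and equals $m$. Thus $N/t\to m(*)>0$, and $\max z(t)=\Theta(t^{1-1/k})$. ∎
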